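# Limits to Posterior Accuracy for the Statistical Finite Element Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical finite element method (StatFEM) conditions a discretised PDE prior on sensor data. For a fixed set of sensors, existing error bounds have order $h^2$ in the mesh width. We determine how much of this accuracy can survive when the sensors are numerous and leave part of the domain unobserved. We treat the Poisson equation in dimensions one and two with linear elements. The $s$ sensors have noise level $\epsilon\le1$ and are equally spaced in an interior interval or square that is a union of elements. For Matérn forcing, fine quasi-uniform meshes and sufficiently many sensors per element, the smallest root-mean-square Wasserstein-2 error of the posterior, over *all* priors on the finite element space, has exact order
$$h^2\max\{h,\ (\epsilon^2/s)^{1/(2\tau)}\}^{-3/2},$$
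where $\tau$ is the Sobolev order of the ideal prior. The lower bound already holds for one fixed linear functional. For squared exponential forcing on a uniform one-dimensional mesh, we show that the error of StatFEM itself, in the limit of many sensors, has exact order $h^5\Lambda^{1/h}$ with an explicit $\Lambda>1$.

## 1 Introduction

A finite element error estimate tells its user how fine a mesh to choose. When a partial differential equation (PDE) is combined with measurements, the choice should also depend on the measurements, since informative data may resolve features that the mesh cannot represent.

StatFEM [6] makes such a combination by randomising the forcing, solving the discretised equation and conditioning the resulting Gaussian process on sensor readings. Papandreou, Cockayne, Girolami and Duncan [14] compared this procedure with its undiscretised counterpart in the Wasserstein-2 distance. They gave bounds of order $h^2$ for the prior and for linear functionals of the posterior. Their experiments suggest the same order for the full posterior, with a constant that changes little with the noise level.

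Their analysis holds the sensors fixed. This paper asks whether it can be made uniform in the amount of data, either for StatFEM or for a better prior on the same mesh. We keep one feature of the experiments in [14]: the sensors occupy $[0.01,0.99]^d$, while the equation is posed on $(0,1)^d$. A gap of this kind, however narrow, turns out to limit the attainable rate.

### 1.1 Related Work

Karvonen, Cirak and Girolami [11] bound the error of the StatFEM posterior mean for sensors covering the domain. Their discretisation term grows like $s^{3/2}$. Sanz-Alonso and Yang give mesh sizes that suffice for a finite element Matérn prior to retain its contraction rate [17], and bound the interpolation error inside the observed region [18]. These are upper bounds for particular priors. The sensitivity of a posterior to a given perturbation is studied in [20, 2]. We know of no earlier lower bound of the present kind, valid for every prior on a finite element space and sharp in $h$, $s$ and $\epsilon$.

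Our proofs for Matérn forcing borrow three ideas. The first is to compare conditioning on all the data with conditioning on a projection of them, as in [23]. The second is Savaré's difference quotient method [19], used for fractional operators in [1]. The third is Wiener–Hopf factorisation [5]. The special behaviour of extrapolation is also a classical topic in prediction theory [22].

Approximation and extrapolation of analytic functions from equally spaced values are known to be ill-conditioned [16, 3], including with Gaussian kernels [15]; see also [12]. Ill-conditioning concerns the worst perturbation of the data. Our divergence theorem identifies the particular perturbation that StatFEM creates and computes its growth.

### 1.2 Contributions

All results concern the Poisson equation, linear elements and an interior grid of sensors to whose boundary the mesh is fitted.

- For Matérn forcing, fine quasi-uniform meshes and enough sensors per element, we find the optimal posterior error over all priors on the finite element space, up to constants (Theorem 1).
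- In two dimensions, with Matérn forcing and enough data, we show that shape-regular local refinement cannot restore the usual rate (Theorem 2).
- For the one-dimensional test problem of [14], we show that the many-sensor limit of the StatFEM error diverges exponentially under mesh refinement, and find its exact order (Theorem 3).

### 1.3 Structure of the Paper

Section 2 describes the setting and Section 3 states the theorems. Section 4 applies them to the test problems of [14], and Section 5 lists what remains open. All proofs are in the supplementary material following the references.

### 1.4 Notation

The observed region is $\omega$. For $\beta\ge0$, $\|\cdot\|_\beta$ and $|\cdot|_\beta$ are the norm and seminorm of $H^\beta(\omega)$. For $\beta>0$, $\|\cdot\|_{-\beta}$ is the norm of $H^{-\beta}(\mathbb R^d)$. We write $\hat w(\zeta)=\int w(y)e^{-i\zeta\cdot y}dy$ and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$.

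Positive constants $c,C$ may depend on the domain, on $\omega$, on the law of the forcing and on the mesh regularity constants. They never depend on $h$, $s$ or $\epsilon$. The relation $A\asymp B$ means $cB\le A\le CB$.

### 1.5 Relevant Probabilistic Concepts

For probability measures on a Hilbert space, $W(\mu,\nu)^2$ is the infimum of $\mathbb E\|X-Y\|^2$ over couplings $X\sim\mu$, $Y\sim\nu$. The distance $W$ dominates the distance between the means. We identify $\ell\in L^2(D)$ with a linear functional and write $\ell_\#\mu$ for the pushforward of $\mu$.

## 2 The Statistical Finite Element Method

### 2.1 The Equation, the Sensors and the Mesh

Consider $-\Delta u=f$ in $D\subset\mathbb R^d$, with $u=0$ on $\partial D$. Let $V_h\subset H^1_0(D)$ be the space of continuous piecewise linear functions on a conforming mesh of width $h$. Write $n_u=\dim V_h$, and let $I_h$ denote nodal interpolation.

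**Assumption 1** (geometry). We have $d\in\{1,2\}$, and $D$ is a bounded interval or a convex polygon. The region $\omega$ is an open interval or square with $\bar\omega\subset D$. The sensors $y_1,\dots,y_s$ form a tensor grid of $\bar\omega$ with spacing $q$, including points on $\partial\omega$. ♦

**Assumption 2** (fitted mesh). The set $\bar\omega$ is a union of elements. If $d=2$, all angles are bounded below by a fixed constant. ♦

**Assumption 3** (quasi-uniformity). Every element has diameter at least $ch$. ♦

### 2.2 The Priors

Let $f\sim\mathcal{GP}(\bar f,k)$, with $\bar f\in L^2(D)$ and a continuous stationary covariance $k(x-y)$. The ideal prior $\nu_\star$ is the law of $u$, and $k_\star$ is its covariance function. The StatFEM prior $\nu_h$ is the law of the Galerkin solution, with all integrals computed exactly [14, Proposition 1].

**Assumption 4** (Matérn forcing). We have $\hat k(\zeta)=c_f(l_f^{-2}+|\zeta|^2)^{-\alpha}$, where $c_f,l_f>0$ and $\alpha>d/2$. We put $\tau=\alpha+2$. ♦

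### 2.3 The Posteriors

The data are $\mathbf v=Su+\boldsymbol\xi$, where $Su=(u(y_i))_i$, $u\sim\nu_\star$, and $\boldsymbol\xi\sim\mathcal N(0,\epsilon^2I)$ is independent of $u$. A prior $\pi$ has posterior
$$\tilde\pi(dw)\propto\exp\big(-|\mathbf v-Sw|^2/(2\epsilon^2)\big)\,\pi(dw).$$
We measure its error in $L^2(D)$, and along a unit vector $\ell\in L^2(D)$, by
$$\mathcal E(\pi)^2=\mathbb E\,W(\tilde\nu_\star,\tilde\pi)^2,\qquad \mathcal E_\ell(\pi)^2=\mathbb E\,W(\ell_\#\tilde\nu_\star,\ell_\#\tilde\pi)^2 .$$
The expectations are over $\mathbf v$, and $\mathcal E_\ell\le\mathcal E$.

Let $\mathcal P(V_h)$ be the set of all probability measures on $V_h$. A prior in this set need not be Gaussian. It may depend on the sensor positions and on $\epsilon$, but not on $\mathbf v$.

## 3 Discretisation Error Analysis

For Matérn forcing, the amount of data enters through the length
$$r=(\epsilon^2/s)^{1/(2\tau)}.$$

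**Theorem 1** (Optimal Posterior Error). *Under Assumptions 1–4 there are positive constants $c,C,c_0,h_0$ and a unit vector $\ell\in L^2(D)$, all independent of $h,s,\epsilon$, with the following property. If $h\le h_0$, $q\le c_0h$ and $0<\epsilon\le1$, then*
$$\frac{c\,h^2}{\max\{h,r\}^{3/2}}\le\inf_{\pi\in\mathcal P(V_h)}\mathcal E_\ell(\pi)\le\inf_{\pi\in\mathcal P(V_h)}\mathcal E(\pi)\le\frac{C\,h^2}{\max\{h,r\}^{3/2}} .$$
*A Gaussian prior achieves the upper bound.* ♦

Thus the best constant in front of $h^2$ grows like $(s/\epsilon^2)^{3/(4\tau)}$ until the error saturates at $h^{1/2}$. The saturation exponent is the same for every smoothness $\alpha$.

The mechanism is as follows. To predict beyond $\omega$, the ideal posterior weights the readings by a function that varies sharply in a layer of width $r$ inside $\partial\omega$. This layer contributes a random term of size $r^{1/2}$. A prior on $V_h$ sees the readings only through piecewise linear weights, and so misses a fraction $\min\{1,(h/r)^2\}$ of that term.

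One might respond by refining the mesh along $\partial\omega$. In two dimensions this cannot recover the usual rate $h^2\asymp n_u^{-1}$.

**Theorem 2** (Locally Refined Meshes). *Let $d=2$ and let Assumptions 1, 2 and 4 hold. There are $c,c_0>0$ such that, if $\max\{q,r\}\le c_0/n_u$, then $\mathcal E_\ell(\pi)\ge c\,n_u^{-1/2}$ for every $\pi\in\mathcal P(V_h)$. Here $\ell$ is the functional of Theorem 1.* ♦

For squared exponential forcing in one dimension, a suitable prior on $V_h$ retains order two in the limit of many sensors. StatFEM does not.

**Theorem 3** (Divergence of StatFEM). *Let $D=(0,1)$ and $\omega=(a,1-a)$, with $0<a<1/2$ rational and sensors as in Assumption 1. Let $\bar f$ be constant and $k(x)=\sigma_f^2\exp(-x^2/(2l_f^2))$. Use the uniform mesh of width $h=1/n$, where $an$ is an integer, and put*
$$\Lambda=\frac{(1-a)^{1-a}}{a^a}\Big(\frac{3-\sqrt3}{1-2a}\Big)^{1-2a}>1 .$$
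*For all sufficiently large such $n$ and every fixed $\epsilon>0$,*
$$c\,h^5\Lambda^{1/h}\le\liminf_{s\to\infty}\mathcal E(\nu_h)\le\limsup_{s\to\infty}\mathcal E(\nu_h)\le C\,h^5\Lambda^{1/h},$$
*whereas $\limsup_{s\to\infty}\inf_{\pi\in\mathcal P(V_h)}\mathcal E(\pi)\le Ch^2$.* ♦

**Remark 1.** These theorems do not contradict [14, Theorem 4], where $h\to0$ with the sensors fixed. They show that its constant cannot be made uniform in the number of sensors, even at a fixed noise level. ♦

**Remark 2.** The lower bounds of Theorems 1 and 2 also hold if the approximate likelihood uses any other deterministic noise level, so inflating the noise does not help. They do not cover the addition of a correlated discrepancy process to the likelihood. The Gaussian prior in Theorem 1 is built from $\nu_\star$; it proves sharpness and is not offered as an algorithm. ♦

## 4 Examples

### 4.1 One-dimensional Poisson Equation

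The test problem in [14, Section 4.1] has $\bar f=1$, $\sigma_f=0.1$, $l_f=0.4$ and ten equally spaced sensors in $[0.01,0.99]$. Suppose that more sensors are placed in the same interval. Theorem 3 applies to meshes with $100\mid n$ and gives $\Lambda\approx1.33$. This is a statement about the limit $s\to\infty$, and we do not estimate how many sensors are needed to observe it.

### 4.2 Two-dimensional Poisson Equation

Take $D=(0,1)^2$ and $\omega=(0.01,0.99)^2$, as in [14, Section 4.2], but with Matérn forcing. Fix $\epsilon$, and refine a fitted quasi-uniform mesh while keeping a fixed, sufficiently large number of sensors per element. Then $s\asymp h^{-2}$, and by Theorem 1 the best possible order is $2-3/(2\tau)$.

This equals $11/7$ for the exponential kernel ($\alpha=3/2$) and $13/8$ for the Whittle kernel ($\alpha=2$). Order two is therefore lost at a fixed noise level, with a number of sensors proportional to the number of unknowns.

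## 5 Conclusion

For Matérn forcing and a dense interior sensor grid, the edge of the observed region determines the best posterior accuracy of a finite element prior. For squared exponential forcing in one dimension, StatFEM can miss the best accuracy by an exponential factor.

We have not determined the exact error of StatFEM itself under Matérn forcing, for which Theorem 1 supplies only a lower bound. Sparse sensors, unfitted or anisotropic meshes, and variable conductivities are also not treated.

## References

1. J. P. Borthagaray and R. H. Nochetto. Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. arXiv:2110.02801.
2. N. Cvetković and H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541.
3. L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.
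4. T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.
5. G. I. Eskin. *Boundary Value Problems for Elliptic Pseudodifferential Equations*. AMS, 1981.
6. M. Girolami, E. Febrianto, G. Yin and F. Cirak. The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions. *Comput. Methods Appl. Mech. Engrg.* 375, 2021.
7. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. SIAM, 2011.
8. K. I. Gross and D. St. P. Richards. Total positivity, spherical series, and hypergeometric functions of matrix argument. *J. Approx. Theory* 59, 1989.
9. Harish-Chandra. Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79, 1957.
10. S. Karlin. *Total Positivity*. Stanford University Press, 1968.
11. T. Karvonen, F. Cirak and M. Girolami. Error analysis for a statistical finite element method. arXiv:2201.07543.
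12. T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.
13. W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.
14. Y. Papandreou, J. Cockayne, M. Girolami and A. B. Duncan. Theoretical guarantees for the statistical finite element method. arXiv:2111.07691.
15. R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43, 2005.
16. R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53, 2011.
17. D. Sanz-Alonso and R. Yang. Finite element representations of Gaussian processes: balancing numerical and statistical accuracy. arXiv:2109.02777.
18. D. Sanz-Alonso and R. Yang. Gaussian process regression under computational and epistemic misspecification. arXiv:2312.09225.
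19. G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152, 1998.
20. B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36, 2020.
21. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
22. M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.
23. J. Wenger, G. Pleiss, M. Pförtner, P. Hennig and J. P. Cunningham. Posterior and computational uncertainty in Gaussian processes. *NeurIPS*, 2022.

# Supplementary Material

## S1 Reduction to a Loss of Information

Give $\mathbb R^s$ the inner product $(g,g')_S=s^{-1}\sum_ig_ig_i'$, with norm $\|\cdot\|_S$. Inside these expressions a function stands for its vector of sensor values. Let $\Pi$ be the orthogonal projection onto $SV_h$, and put $\eta=\epsilon/\sqrt s$.

**Lemma 1.** *Let Assumptions 1–3 hold, with $h\le1$ and $q/h$ sufficiently small. Fix $\tau>5/2$. For $p\in V_h$, and for $w$ with finite right-hand sides,*
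$$\|p\|_S\asymp\|p\|_0,\qquad\|(1-\Pi)w\|_S\le\|w-I_hw\|_S\le Ch^2|w|_2,\tag{S1}$$
$$h^2|w|_2\le C\|(1-\Pi)w\|_S+Ch^{5/2}\|w\|_{5/2},\tag{S2}$$
$$\|w\|_0\le C(\|\Pi w\|_S+h^\tau\|w\|_\tau),\qquad\|w\|_0\le C(\|w\|_S+q^\tau\|w\|_\tau).\tag{S3}$$
*The last inequality needs only Assumption 1.* ♦

*Proof.* For a closed element $T\subset\bar\omega$, let $\|\cdot\|_{S,T}$ be the part of the discrete norm coming from sensors in $T$. Riemann sums for the square of a polynomial of degree at most two have relative error $O(q/h)$ on $T$, and $sq^d\asymp1$. Hence $\|\cdot\|_{S,T}\asymp\|\cdot\|_{L^2(T)}$ on these polynomials. In particular $\|w\|_{S,T}\le Ch^{d/2}\|w\|_{L^\infty(T)}$. Each sensor lies in boundedly many elements, and $\|w-I_hw\|_{L^\infty(T)}\le Ch^{2-d/2}|w|_{H^2(T)}$. This gives (S1).

The fractional Bramble–Hilbert lemma [4] provides a quadratic $p_T$ with
$$h^{d/2}\|w-p_T\|_{L^\infty(T)}+h^2|w-p_T|_{H^2(T)}\le Ch^{5/2}|w|_{H^{5/2}(T)} .$$
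Write $\Pi w=Sp$ with $p\in V_h$. Since $p$ is affine on $T$, the inverse inequality gives $h^2|p_T|_{H^2(T)}\le C\|p_T-p\|_{S,T}$. Therefore
$$h^2|w|_{H^2(T)}\le C\|w-p\|_{S,T}+Ch^{5/2}|w|_{H^{5/2}(T)} .$$
Squaring and summing proves (S2).

By (S1), $\|w\|_0\le C\|I_hw\|_S+Ch^2|w|_2\le C\|\Pi w\|_S+Ch^2|w|_2$. Apply the interpolation inequality $h^2|w|_2\le\delta\|w\|_0+C_\delta h^\tau\|w\|_\tau$ with $\delta$ small to obtain the first part of (S3). For the second, use the same argument on a regular mesh whose vertices are the sensors. ∎

Call $\ell$ a *target* if it is a point evaluation $\delta_x$, $x\in D$, or a unit vector of $L^2(D)$. Define its information loss by
$$\mathcal I_\ell^2=\mathbb E\big|\mathbb E[\ell(u)\mid\mathbf v]-\mathbb E[\ell(u)\mid\Pi\mathbf v]\big|^2 .$$

**Lemma 2.** *For every $\pi\in\mathcal P(V_h)$ and unit $\ell\in L^2(D)$, we have $\mathcal E_\ell(\pi)\ge\mathcal I_\ell$. Under the hypotheses of Lemma 1, some Gaussian $\pi\in\mathcal P(V_h)$ satisfies*
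$$\mathcal E(\pi)\le\Big(2\int_D\mathcal I_{\delta_x}^2\,dx\Big)^{1/2}+Ch^2 .\qquad♦$$

*Proof.* For $w\in V_h$ we have $|\mathbf v-Sw|^2=|\Pi\mathbf v-Sw|^2+|\mathbf v-\Pi\mathbf v|^2$. Thus $\tilde\pi$ depends only on $\Pi\mathbf v$. If $\mathcal E_\ell(\pi)<\infty$, the mean of $\ell_\#\tilde\pi$ exists and is a function of $\Pi\mathbf v$. Among all such functions, $\mathbb E[\ell(u)\mid\Pi\mathbf v]$ is closest to $\mathbb E[\ell(u)\mid\mathbf v]$ in mean square. This proves the lower bound.

For $w\in H^2(D)\cap H_0^1(D)$ set $Qw=I_hw+p$, where $p\in V_h$ vanishes at the nodes outside $\bar\omega$ and $Sp=\Pi S(w-I_hw)$. Then $SQ=\Pi S$. By quasi-uniformity and (S1), $\|p\|_{L^2(D)}\le C\|p\|_0\le Ch^2|w|_2$. Elliptic regularity on convex domains [7] now gives $\mathbb E\|u-Qu\|_{L^2(D)}^2\le Ch^4$.

Let $\pi$ be the law of $Qu$. Since $\Pi\mathbf v=SQu+\Pi\boldsymbol\xi$, Bayes' rule gives $\tilde\pi=\mathrm{Law}(Qu\mid\Pi\mathbf v)$. Its root-mean-square distance from $\mathrm{Law}(u\mid\Pi\mathbf v)$ is therefore at most $Ch^2$.

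Finally, write $u=\mathbb E[u\mid\Pi\mathbf v]+Z+R$ with $R=u-\mathbb E[u\mid\mathbf v]$. The three terms are independent Gaussians, and $R$ is independent of $\mathbf v$. Given $\mathbf v$, replacing $Z$ by an independent copy couples $\tilde\nu_\star$ with $\mathrm{Law}(u\mid\Pi\mathbf v)$. The expected squared cost is $2\mathbb E\|Z\|^2_{L^2(D)}=2\int_D\mathcal I_{\delta_x}^2dx$. ∎

## S2 Proofs for Matérn Forcing

Assumptions 1 and 4 hold throughout this section, so $\tau>5/2$ and $\eta=r^\tau$. Fix an open interval or square $U$ with $\bar\omega\subset U$ and $\bar U\subset D$.

Let $\mathcal H$ be the space of distributions in $H^{-\tau}(\mathbb R^d)$ supported in $\bar\omega$. It is the dual of $H^\tau(\omega)$, and $C_c^\infty(\omega)$ is dense in it [13, Chapter 3]. Write $\mathcal K\mu(x)=\mu(k_\star(x,\cdot))$.

**Lemma 3.**

1. *On $D\times D$ we have $k_\star(x,y)=k_0(x-y)+k_1(x,y)$, where $k_1$ and $\hat k_0$ are smooth and $\hat k_0(\zeta)=|\zeta|^{-4}\hat k(\zeta)$ for $|\zeta|\ge1$.*
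2. *The map $\mathcal K:\mathcal H\to H^\tau(U)$ is bounded, and $\|\mu\|_*^2:=\mu(\mathcal K\mu)\asymp\|\mu\|_{-\tau}^2$.*
3. *For all targets, $\|\mathcal K\ell\|_{\tau+1}\le C$.* ♦

*Proof.* Let $G$ be the Dirichlet Green's function, extended by zero. Then $k_\star(x,y)=\langle G(\cdot,x),k*G(\cdot,y)\rangle_{L^2}$. Choose $G_0$ with $\hat G_0$ real, smooth, even and equal to $|\zeta|^{-2}$ for $|\zeta|\ge1$. Put $R(z,y)=G(z,y)-G_0(z-y)$.

The function $R$ is smooth on $D\times D$. Moreover, $\Delta_yR(z,y)$ is a Schwartz function of $z-y$, so $y\mapsto R(\cdot,y)$ is smooth from $D$ into $L^2(\mathbb R^d)$. Take $k_0=G_0*k*G_0$. The term of $k_\star$ containing $R$ twice is smooth. The cross terms have the form $\int(G_0*k)(x-z)R(z,y)\,dz$. To see that they are smooth, split $R$ with a cutoff equal to one near $x$, and use that $G_0*k$ and its derivatives are smooth and rapidly decreasing away from the origin. This proves part 1 and the upper bounds in part 2.

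Let $\mu\in C_c^\infty(\omega)$, and take $\chi\in C_c^\infty(D)$ equal to one on $\bar\omega$. Then $\mu=-\chi\Delta G\mu$, so $\|\mu\|_{-\tau}\le C\|G\mu\|_{-\alpha}\le C\|\mu\|_*$. Density completes part 2.

For a target $\ell$, the function $G\ell$ is bounded in $H^1(\mathbb R)$ if $d=1$. It is bounded in $L^2(\mathbb R^2)$ if $d=2$, and then $\alpha>1$. In both cases $k*G\ell$ is bounded in $H^{\alpha+1}(\mathbb R^d)$. Interior regularity for $\mathcal K\ell=G(k*G\ell)$ gives part 3. ∎

By the Lax–Milgram theorem, $\mathcal K$ is an isomorphism from $\mathcal H$ onto $H^\tau(\omega)$. Define $\mu_\ell\in\mathcal H$ by $\mathcal K\mu_\ell=\mathcal K\ell$ on $\omega$. It minimises $J(\mu)=\|\mu\|_*^2-2\mu(\mathcal K\ell)$, and
$$J(\mu)-J(\mu_\ell)=\|\mu-\mu_\ell\|_*^2,\qquad\|\mu_\ell\|_{-\tau}\le C.$$
Thus $\mu_\ell$ is the best linear predictor of $\ell(u)$ from exact knowledge of $u$ on $\omega$. The next lemma gives it half a derivative of extra regularity.

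**Lemma 4.** *For every target $\ell$, every $0<t\le1$ and every $w\in H^\tau(\omega)$,*
$$|\mu_\ell(w)|\le Ct^{1/2}\big(\|w\|_\tau+t^{-\tau}\|w\|_0\big).\qquad♦$$

*Proof.* Place the origin at the centre of $\omega$ and write $\mu=\mu_\ell$. For $t\le1/2$ and $|z|\le ct$, the map $A_zy=(1-t)y+z$ sends $\bar\omega$ into itself. Define $\mu_z\in\mathcal H$ by $\mu_z(w)=\mu(w\circ A_z)$. We claim that $J(\mu_z)-J(\mu)\le Ct$.

The linear part of $J$ changes by $O(t)$, by Lemma 3(3) and the bound $\|w\circ A_z-w\|_\tau\le Ct\|w\|_{\tau+1}$. The contribution of $k_1$ changes by $O(t)$ because $k_1$ is smooth. The contribution of $k_0$ becomes
$$(2\pi)^{-d}\int(1-t)^{-d}\,\hat k_0\big(\zeta/(1-t)\big)\,|\hat\mu(\zeta)|^2d\zeta .$$
It changes by $O(t)$ because $|\hat k_0|+|\zeta||\nabla\hat k_0|\le C\langle\zeta\rangle^{-2\tau}$. This proves the claim.

Consequently $\|\mu_z-\mu\|_{-\tau}^2\le Ct$. Since $\mu_z$ is a translate of $\mu_0$, the triangle inequality gives $\|\mu(\cdot-z)-\mu\|^2_{-\tau}\le C|z|$ for small $z$, and hence for all $z$. Express this by Plancherel's theorem and average over $|z|\le t$ to obtain the first bound below. Summing over dyadic shells gives the second:
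$$\int_{|\zeta|\ge1/t}\langle\zeta\rangle^{-2\tau}|\hat\mu|^2\le Ct,\qquad\int_{|\zeta|\le1/t}|\hat\mu|^2\le Ct^{1-2\tau}.$$
Extend $w$ to $\mathbb R^d$ by an operator bounded on both $L^2$ and $H^\tau$ [21, Chapter VI]. Splitting $\mu(w)$ at frequency $1/t$ finishes the proof. ∎

We next construct functions on which Lemma 4 is sharp. Choose coordinates $y=(y',y_d)$ such that the origin is the centre of a face of $\omega$ and $\omega\subset\{y_d<0\}$. When $d=1$, the variable $y'$ is absent.

**Lemma 5.** *There are a unit vector $\ell\in L^2(D)$ and constants $t_0,\delta_0,c_1>0$ such that, whenever $t\le t_0$ and $q\le\delta_0t$, some $w_t\in C^\infty(\bar\omega)$ has the following properties.*

1. *It is supported in $\{y_d>-t\}$, at a fixed distance from the other faces, and $|\nabla^jw_t|\le C_jt^{\tau-1-j}$ for all $j\ge0$.*
2. *On each line of sensors normal to the face, $\sum_ip(y_i)w_t(y_i)=0$ for every affine $p$.*
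3. *$\mu_\ell(w_t)\ge c_1$.* ♦

*Proof.* **Construction.** For $\psi\in C_c^\infty(-1,0)$ let $\Psi=y_+^{\tau-1}*\psi$, and put $\delta=q/t$. As $\delta\to0$,
$$\delta\sum_{i\ge0}(i\delta)^j\Psi(-i\delta)\longrightarrow B(\tau,j+1)\int|z|^{\tau+j}\psi(z)\,dz,\qquad j=0,1,$$
where $B$ is the beta function. The functions $1,|z|^\tau,|z|^{\tau+1}$ are linearly independent on $(-1,0)$. So, for $\delta\le\delta_0$, we can make both sums vanish and have $\int\psi=1$, with $\psi$ in a bounded subset of a fixed three-dimensional space.

Let $\chi\in C_c^\infty(U)$ be a product cutoff, equal to one near the origin and with small support. Set
$$\bar w_t(y)=\chi(y)\,t^{\tau-1}\Psi(y_d/t),\qquad w_t=\bar w_t|_\omega .$$
Properties 1 and 2 hold for small $t$. All limits below are as $t\to0$, uniformly in $\delta\le\delta_0$. We have $\bar w_t\to\bar w_0:=\chi(y)(y_d)_+^{\tau-1}$ in $L^2(U)$.

**Factorisation.** Write $\bar w_t=\chi_1(y)F_t(y_d)$, where $\chi_1=e^{y_d}\chi$ and $F_t(y)=e^{-y}t^{\tau-1}\Psi(y/t)$. Then
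$$\hat F_t(\theta)=\Gamma(\tau)(1+i\theta)^{-\tau}b_t(\theta),\qquad b_t(\theta)=\int\psi(z)e^{-(1+i\theta)tz}dz .$$
The functions $b_t$ are uniformly bounded and tend to $1$ pointwise.

Let $\phi_t$ have transform $\langle\theta\rangle^{2\tau}\hat F_t=\Gamma(\tau)(1-i\theta)^\tau b_t$. It is supported in $(-\infty,0]$. Indeed, for an integer $m>\tau$, both $(1-i\theta)^mb_t$ and $(1-i\theta)^{\tau-m}$ are transforms of functions supported there. Hence $\lambda_t=c_f^{-1}\chi_1(y)\phi_t(y_d)$ belongs to $\mathcal H$.

We claim that $e_t=\bar w_t-\mathcal K\lambda_t$ converges in $H^\tau(U)$. The transform of $\bar w_t-k_0*\lambda_t$ is
$$\frac1{2\pi}\int\hat\chi_1(\zeta',\zeta_d-\theta)\,\big[1-c_f^{-1}\hat k_0(\zeta)\langle\theta\rangle^{2\tau}\big]\,\hat F_t(\theta)\,d\theta .$$
With $z=(\zeta',\zeta_d-\theta)$, the bracket is at most $C\langle\theta\rangle^{-1}\langle z\rangle^{2\tau+1}$ in absolute value. If $|\theta|\ge2\max\{1,|z|\}$, this follows from $\hat k_0=c_f|\zeta|^{-2\tau}(1+O(|\zeta|^{-2}))$. Otherwise it follows from the boundedness of $\hat k_0$.

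Since $\hat\chi_1$ decays rapidly, the transform is bounded by $C_m\langle\zeta_d\rangle^{-\tau-1}\langle\zeta'\rangle^{-m}$ for every $m$. Dominated convergence gives convergence in $H^\tau(\mathbb R^d)$. Also $\phi_t$ converges in $H^{-\tau-1}(\mathbb R)$, so the contribution of $k_1$ converges in $C^\infty(\bar U)$. Thus $e_t\to e_0$ in $H^\tau(U)$, as claimed.

**Choice of $\ell$.** For $w\in H^\tau(\omega)$ define $Pw=\mathcal K\lambda$ on $D$, where $\lambda\in\mathcal H$ solves $\mathcal K\lambda=w$ on $\omega$. The map $P$ is bounded into $H^\tau(U)$, and symmetry of $k_\star$ gives $\mu_\ell(w)=\ell(Pw)$. Since $P\mathcal K\lambda_t=\mathcal K\lambda_t$,
$$Pw_t=\bar w_t-e_t+Pe_t\longrightarrow\ell_0:=\bar w_0-e_0+Pe_0\quad\text{in }L^2(U).$$
The function $e^{-y}y_+^{\tau-1}$ has transform $\Gamma(\tau)(1+i\theta)^{-\tau}$, so it fails to lie in $H^\tau$ near the origin. Therefore $\bar w_0\notin H^\tau(U)$, whereas $e_0,Pe_0\in H^\tau(U)$. It follows that $\ell_0\ne0$. Extending $\ell_0$ by zero and normalising it gives $\ell$ with property 3. ∎

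We now include the noise. Identify $g\in\mathbb R^s$ with the element $w\mapsto(g,w)_S$ of $\mathcal H$. Up to a term independent of $g$, the variance of $\ell(u)-(g,\mathbf v)_S$ equals
$$X(g)=\|\mu_\ell-g\|_*^2+\eta^2\|g\|_S^2 .$$
Let $g_\star$ minimise $X$ over $\mathbb R^s$, and let $g_h$ minimise it over $SV_h$. Gaussian conditional means are best affine predictors, so
$$\mathcal I_\ell^2=X(g_h)-X(g_\star)=\|g_\star-g_h\|_*^2+\eta^2\|g_\star-g_h\|_S^2 .\tag{S4}$$
Put $z_\star=\mathcal K(\mu_\ell-g_\star)$ and $z_h=\mathcal K(\mu_\ell-g_h)$. The normal equations are
$$Sz_\star=\eta^2g_\star,\qquad\Pi Sz_h=\eta^2g_h .\tag{S5}$$

**Lemma 6.** *Let $\ell$ be any target and suppose that $t=\max\{r,q\}\le1$. Then*
$$X(g_\star)\le Ct,\qquad\|z_\star\|_\beta\le Ct^{\tau-\beta+1/2}\quad(0\le\beta\le\tau).$$
*Under the hypotheses of Lemma 1, the same holds for $g_h,z_h$ with $t=\max\{r,h\}$.* ♦

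*Proof.* Let $(g,z)$ be either pair and write $X=X(g)$. By (S5), $(g,z)_S=\eta^2\|g\|_S^2$, so $X=\mu_\ell(z)$. Lemma 3 gives $\|z\|_\tau\le CX^{1/2}$. Since $\eta^2\|g\|_S\le r^\tau X^{1/2}$, (S3) and (S5) give $\|z\|_0\le Ct^\tau X^{1/2}$. Lemma 4 then yields $X\le Ct^{1/2}X^{1/2}$. This proves the bound on $X$ and the cases $\beta=0,\tau$. The other cases follow by interpolation. ∎

*Proof of Theorem 2.* Take $\ell$ from Lemma 5. Let $N$ be any upper bound for the number of mesh vertices on the chosen face. Put $t=\beta/N$, where $\beta>0$ is a small constant, and suppose that $q\le\delta_0t$.

By the angle condition, there is a constant $M\ge1$ with the following property. An inward normal segment of length $t$, starting on the face at distance at least $Mt$ from all these vertices, lies in one triangle. By mollifying an indicator function, choose $\vartheta(y')$ that vanishes within distance $Mt$ of the vertices, equals one beyond distance $3Mt$, and satisfies $|\vartheta^{(j)}|\le C_jt^{-j}$.

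Set $w=\vartheta w_t$. By Lemma 5(2), $(g,w)_S=0$ for all $g\in SV_h$. The support of $w_t-w$ has area at most $CNt^2=C\beta t$. Lemma 5(1) and interpolation between integer orders give
$$\|w_t-w\|_\tau+t^{-\tau}\|w_t-w\|_0\le C\beta^{1/2}t^{-1/2},\qquad\|w\|_\tau\le Ct^{-1/2}.$$
By Lemma 4, $|\mu_\ell(w_t-w)|\le C\beta^{1/2}$. Fix $\beta$ so that this is at most $c_1/2$. Then
$$c_1/2\le\mu_\ell(w)=(\mu_\ell-g_h)(w)\le CX(g_h)^{1/2}t^{-1/2}.$$
Together with (S4) and Lemma 6, this gives
$$\mathcal I_\ell^2\ge c/N-C\max\{q,r\}.\tag{S6}$$
Take $N=n_u$, choose $c_0$ small, and apply Lemma 2. ∎

*Proof of Theorem 1.* Since $\epsilon\le1$ and $s\ge ch^{-d}$, we can make $r$ as small as required by decreasing $h_0$.

**Upper bound.** Let $\ell$ be any target. If $r\le h$, Lemma 6 gives $\mathcal I_\ell^2\le X(g_h)\le Ch$.

If $h<r$, put $e=g_\star-g_h$. By (S5), $S\mathcal Ke+\eta^2e=(1-\Pi)Sz_h$. Using (S4), (S1) and Lemma 6,
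$$\mathcal I_\ell^2=\eta^{-2}\big((1-\Pi)z_h,(1-\Pi)z_\star\big)_S\le Cr^{-2\tau}h^4|z_h|_2|z_\star|_2\le Ch^4r^{-3}.$$
Lemma 2 now gives the upper bound, because $\max\{h,r\}\le1$.

**Lower bound for $h\ge K_1r$.** From now on, $\ell$ is the functional of Lemma 5. For $d=2$, (S6) holds with $N=C/h$. For $d=1$, the same proof applies with $\vartheta=1$ and with $t=\beta h$ smaller than every element. If $K_1$ is large and $c_0$ is small, we obtain $\mathcal I_\ell^2\ge ch$.

**Lower bound for $h\le r/K_2$.** Take $t=Kr$. Lemmas 5 and 6 give
$$|(\mu_\ell-g_\star)(w_t)|\le CX(g_\star)^{1/2}\|w_t\|_\tau\le CK^{-1/2}.$$
Fix $K\ge1$ so that this is at most $c_1/2$. Then (S5) gives $(z_\star,w_t)_S\ge c_1r^{2\tau}/2$.

Cover the support of $w_t$ by $O(t^{1-d})$ disjoint half-open cubes of side $t$ in $\bar\omega$, each resting on the face. On each cube $B$, Lemma 5(2) lets us subtract an affine function from $z_\star$. We choose it so that the remainder is at most $Ct^{2-d/2}|z_\star|_{H^2(B)}$. The cube contains at most $Cst^d$ sensors, and $|w_t|\le Ct^{\tau-1}$. Summing by the Cauchy–Schwarz inequality gives $(z_\star,w_t)_S\le Ct^{\tau+3/2}|z_\star|_2$. Hence
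$$|z_\star|_2\ge cr^{\tau-3/2}.$$
By (S2) and Lemma 6,
$$\|(1-\Pi)z_\star\|_S\ge h^2r^{\tau-3/2}\big(c-C(h/r)^{1/2}\big).$$
Choose $K_2$ large. Then (S4) and (S5) yield
$$\mathcal I_\ell\ge\eta\|(1-\Pi)g_\star\|_S=\eta^{-1}\|(1-\Pi)z_\star\|_S\ge ch^2r^{-3/2}.$$

**The remaining range.** If $r/K_2<h<K_1r$, subdivide every element into similar ones, reducing the width by a fixed integer factor at least $K_1K_2$. This enlarges $SV_h$, so it cannot increase $\mathcal I_\ell$. After a final decrease of $c_0$, the preceding case applies to the refined mesh and gives $\mathcal I_\ell\ge ch^2r^{-3/2}$.

Lemma 2 completes the proof in all three ranges. ∎

## S3 Proofs for Squared Exponential Forcing

Put $b=1-a$, $M=an$ and $N=n-2M$. The nodes in $\bar\omega$ are $x_j=a+jh$ for $0\le j\le N$. We also set $x_{-1}=0$ and $x_{N+1}=1$. Let $L_{-1},\dots,L_{N+1}$ be the Lagrange polynomials of these $N+3$ points.

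Let $c_0(x),\dots,c_N(x)$ be the coefficients of $u(x_0),\dots,u(x_N)$ in the conditional mean of $u(x)$ given these values. Choose $c_{-1}(x)$ and $c_{N+1}(x)$ so that
$$\lambda_x=\delta_x-\sum_{j=-1}^{N+1}c_j(x)\delta_{x_j}$$
annihilates affine functions. It also annihilates $k_\star(\cdot,x_j)$ for $0\le j\le N$, since these functions vanish at $0$ and $1$.

**Lemma 7.** *The matrix $(k_\star(x_i,x_j))_{i,j=0}^N$ is invertible. For $b<x<1$ and $-1\le j\le N+1$,*
$$e^{-5/l_f^2}\le c_j(x)/L_j(x)\le e^{5/l_f^2}.\qquad♦$$

*Proof.* All tuples below are increasing and lie in $[0,1]$, and $\mathcal V$ denotes the Vandermonde determinant. We use two classical facts.

- The Green's function $G(z,x)=\min\{z,x\}-zx$ is totally nonnegative, meaning that $\det G(z_i,x_j)\ge0$ [10]. This determinant is positive at $z=(x_0,\dots,x_N)$.
- Harish-Chandra's formula [9], applied to total positivity in [8], states that
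$$\det\big(e^{y_iz_j/l_f^2}\big)=C_N\,\mathcal V(y)\mathcal V(z)\int\exp\Big(l_f^{-2}\sum_{i,j}y_iz_j|U_{ij}|^2\Big)dU,$$
where $C_N>0$ and $dU$ is Haar measure on the unitary group.

Let $\psi_j=-\partial^2k_\star(\cdot,x_j)=\int k(\cdot-z)G(z,x_j)\,dz$ for $0\le j\le N$. By the two facts and the Cauchy–Binet formula, $\det\psi_j(y_i)=\mathcal V(y)H_0(y)$, where $H_0$ is a nonzero positive mixture of functions
$$\exp\Big(l_f^{-2}\sum_i(y_i\bar z_i-y_i^2/2)\Big),\qquad\bar z_i\in[0,1].$$
Thus $H_0>0$ and $|\partial_i\log H_0|\le l_f^{-2}$.

Write the determinant of the system $1,y,k_\star(\cdot,x_0),\dots,k_\star(\cdot,x_N)$ at $N+3$ points as $\mathcal V(y)H(y)$. If a system contains the constant $1$, subtracting consecutive rows expresses its determinant as the integral of the determinant of the remaining derivatives over interlacing tuples. Apply this twice, both to our system and to the monomials. Up to a nonzero factor independent of $y$, it shows that $H(y)$ is a weighted average of values $H_0(y'')$ with $y_i\le y_i''\le y_{i+2}$.

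In particular $H\ne0$. At the tuple $(x_{-1},\dots,x_{N+1})$ this proves invertibility. Each $y''$ is within $\ell^1$ distance $2$ of the first $N+1$ entries of $y$. Therefore
$$e^{-5/l_f^2}\le H(y)/H(\tilde y)\le e^{5/l_f^2}\quad\text{whenever }\textstyle\sum_i|y_i-\tilde y_i|\le1.$$
By Cramer's rule, $c_j(x)/L_j(x)$ is such a ratio. Its two tuples are obtained by deleting $x_j$ or $x$ from the same $N+4$ points, so their distance is at most one. ∎

At a node $x=b+mh$, $1\le m<M$, direct calculation gives
$$L_j(x)=(-1)^{N-j}\frac{x(1-x)}{x_j(1-x_j)}\,\frac m{N+m-j}\binom{N+m}m\binom Nj,\qquad0\le j\le N.\tag{S7}$$
Also $|L_{-1}(x)|,|L_{N+1}(x)|\le1$, because $\prod_{j=0}^N(x-x_j)\le\prod_{j=0}^N(1-x_j)=\prod_{j=0}^Nx_j$.

*Proof of Theorem 3.* For random variables, $O(\cdot)$ refers to the root-mean-square norm. We regard $f$ as a stationary process on $\mathbb R$.

**Step 1: the limit of many sensors.** In one dimension the Galerkin solution is $I_hu$. Let $\hat{\mathbf v}$ be the nodal values in $\bar\omega$ of the piecewise linear least-squares fit to $\mathbf v$. Let $M_s$ be the Gram matrix of the corresponding hat functions in $(\cdot,\cdot)_S$. The StatFEM likelihood treats $\hat{\mathbf v}$ as an observation of $(u(x_j))_{j=0}^N$ with noise covariance $\eta^2M_s^{-1}$.

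As $s\to\infty$, this covariance tends to zero. Also $\hat v_j\to u(x_j)+e_j$ in mean square, where the $e_j$ are the nodal values of the $L^2(\omega)$ projection of $u-I_hu$ onto $V_h|_\omega$. The StatFEM posterior mean therefore converges in mean square to
$$I_h\,\mathbb E[u\mid u(x_0),\dots,u(x_N)]+Z,\qquad Z=\sum_{j=0}^Ne_j\,I_hc_j .$$
The first term and the ideal posterior mean are $O(1)$ in $L^2(D)$. The traces of both posterior covariances are bounded by those of the priors, which are bounded uniformly in $h$. Hence the lower and upper limits of $\mathcal E(\nu_h)$ both equal $(\mathbb E\|Z\|_{L^2(D)}^2)^{1/2}+O(1)$.

**Step 2: the projection error.** On each element,
$$(u-I_hu)(x_j+ht)=h^2\int_0^1G(t,z)f(x_j+hz)\,dz.$$
Put $\gamma(z)=6\int_0^1G(t,z)(1-t)\,dt=z(1-z)(2-z)$ and $f_j^\pm=\int_0^1\gamma(z)f(x_j\pm hz)\,dz$. The projection equations are
$$e_{j-1}+4e_j+e_{j+1}=h^2(f_j^-+f_j^+)\quad(0<j<N),$$
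$$2e_0+e_1=h^2f_0^+,\qquad e_{N-1}+2e_N=h^2f_N^- .$$
Note that $\int_0^1\gamma=1/4$ and $\int_0^1z\gamma=7/60$.

Let $F$ be the stationary process obtained from $f$ by the Fourier multiplier
$$\frac{\int_0^1\gamma(z)\cos(h\zeta z)\,dz}{2+\cos(h\zeta)}=\frac1{12}+O(h^2\zeta^2).$$
The multiplier is bounded by $1/4$, and $F=f/12+O(h^2)$. The sequence $h^2F(x_j)$ solves the interior equations. With $\rho=2-\sqrt3$, it follows that
$$e_j=h^2F(x_j)+A(-\rho)^j+B(-\rho)^{N-j}.$$
Taylor expansion gives $f_0^+-2F(a)-F(a+h)=hf'(a)/30+O(h^2)$, and the reflected formula holds at $b$. The two boundary equations then give
$$A=\frac{h^3f'(a)}{30\sqrt3}+O(h^4),\qquad B=-\frac{h^3f'(b)}{30\sqrt3}+O(h^4).$$
Since $\hat k>0$, the pair $(f'(a),f'(b))$ has nonsingular covariance. Thus, for small $h$ and all real $p_1,p_2$,
$$\mathbb E(p_1A+p_2B)^2\asymp h^6(p_1^2+p_2^2).\tag{S8}$$

**Step 3: the stationary part is not amplified.** Let $x=b+mh$ with $1\le m<M$. The variance of $\lambda_x(u)$ is at most that of the error of polynomial extrapolation from $x_0,\dots,x_N$. That error is $\prod_{j=0}^N(x-x_j)$ times a deterministic weighted average of $u^{(N+1)}/(N+1)!$. Since $u''=-f$ and $\operatorname{Var}f^{(j)}\le C^{j+1}j!$, we get
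$$\frac1{2\pi}\int|\hat\lambda_x|^2\zeta^{-4}\,\hat k\,d\zeta=\operatorname{Var}\lambda_x(u)\le\frac{C^N}{N!}.$$
The equality holds because $\lambda_x$ annihilates affine functions.

By Lemma 7 and (S7), $|\hat\lambda_x|\le C4^n$. Splitting the next integral at $|\zeta|=n$ gives
$$\mathbb E\,\lambda_x(F)^2\le C\int|\hat\lambda_x|^2\hat k\,d\zeta\le n^4C^N/N!+C16^ne^{-cn^2}\le C.$$
The weights $c_{-1}(x)$ and $c_{N+1}(x)$ are bounded, so
$$\sum_{j=0}^Nc_j(x)F(x_j)=F(x)-c_{-1}(x)F(0)-c_{N+1}(x)F(1)-\lambda_x(F)=O(1).$$

**Step 4: the boundary terms are amplified.** We now have
$$Z(x)=A\sum_{j=0}^Nc_j(x)(-\rho)^j+B\sum_{j=0}^Nc_j(x)(-\rho)^{N-j}+O(h^2).$$
By Lemma 7 and (S7), the terms within each sum have one sign. By the binomial theorem, each sum has absolute value at most $CR_m$, where
$$R_m=(M-m)\,h\binom{N+m}m(1+\rho)^N .$$
For $m=M-1$, each sum is also at least $cR_m$ in absolute value, since then $m/(N+m-j)\ge c$.

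Decreasing $m$ by one multiplies the binomial coefficient by $m/(N+m)\le a/(1-a)<1$. Hence $\sum_mR_m^2\asymp R_{M-1}^2$. The nodes in $(0,a)$ are handled by symmetry, and $Z(x_j)=e_j=O(h^2)$ in $\bar\omega$.

Since $Z\in V_h$, its squared norm is comparable to $h$ times the sum of its squared nodal values. By (S8) and Stirling's formula,
$$\mathbb E\|Z\|^2_{L^2(D)}\asymp h^9\binom{N+M}M^2(3-\sqrt3)^{2N}\asymp h^{10}\Lambda^{2n}.$$
This tends to infinity, so the $O(1)$ term in Step 1 is absorbed for large $n$. The first assertion follows.

**Step 5: another prior retains order two.** Choose $m=\lfloor N/2\rfloor$ hat functions $\varphi_i$ whose supports lie in $\bar\omega$ and have disjoint interiors. A continuous function orthogonal to all of them has $m$ distinct zeros. There is therefore a unique polynomial $p$ of degree less than $m$ with $\int\varphi_i(u-p)=0$ for every $i$, and it interpolates $u$ at $m$ points.

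It follows that $\|u-p\|_{L^\infty(D)}\le\|u^{(m)}\|_{L^\infty(D)}/m!$. The embedding $H^1(D)\subset L^\infty(D)$ and the derivative bounds of Step 3 give $\mathbb E\|u-p\|^2_{L^2(D)}\le C^m/m!$.

The numbers $(\varphi_i,\mathbf v)_S$ depend only on $\Pi\mathbf v$, and they converge in mean square to $|\omega|^{-1}\int\varphi_iu$. Thus $p$ is a mean-square limit of estimators based on $\Pi\mathbf v$. Since $\mathcal I_{\delta_x}^2\le\operatorname{Var}(u(x)\mid\Pi\mathbf v)$,
$$\limsup_{s\to\infty}\int_D\mathcal I_{\delta_x}^2\,dx\le C^m/m!\le Ch^4 .$$
Lemma 2 gives the last assertion. ∎
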